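# Asymptotics of Nyström Regression and Its Advantage over Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyström method and random features are the two standard ways of reducing kernel ridge regression to $m$ parameters. Which one predicts better at equal $m$? Experiments tend to favor the Nyström method, but the theoretical comparisons rest on upper bounds, and the exact test error is known only for random features.

We compute the limiting test error of Nyström regression with an inner-product kernel on the sphere in $\mathbb R^d$, at all polynomial scalings $m\asymp d^{\kappa_1}$, $n\asymp d^{\kappa_2}$ with $\kappa_1\le\kappa_2$. We then settle the comparison in this model. With an explicit ridge parameter, Nyström regression is never worse than random feature regression with any ridge parameter, and it is strictly better whenever $\kappa_1$ is an integer. We also find the sharp number of landmarks: given polynomially more samples than landmarks, $d^\ell/\ell!$ landmarks are asymptotically necessary and sufficient to learn degree $\ell$. Finally, in a Gaussian covariate model with independent landmarks, we prove the comparison for every kernel spectrum and all finite $n>m$.

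## 1 Introduction

Suppose that we observe i.i.d. pairs $(x_i,y_i)_{i\le n}$ with $y_i=f_*(x_i)+\varepsilon_i$, and wish to estimate $f_*$ using a kernel $K$ with reproducing kernel Hilbert space $\mathcal H$. Kernel ridge regression (KRR) requires solving an $n\times n$ linear system. When $n$ is large, one restricts the predictor to a random space of dimension $m$. There are two standard choices.

*The Nyström method* [SS00, WS01] picks landmarks $z_1,\dots,z_m$, sets $\mathcal V=\operatorname{span}\{K(\cdot,z_j)\}_{j\le m}$, and computes

$$\hat f_{\rm Nys}=\arg\min_{v\in\mathcal V}\ \sum_{i\le n}(y_i-v(x_i))^2+\lambda\|v\|_{\mathcal H}^2. \tag{1}$$

*Random features* (RF) [RR07] start from a representation $K(x,x')=\mathbb E_w[\phi(x,w)\phi(x',w)]$. One draws $w_1,\dots,w_m$ and runs ridge regression on the features $m^{-1/2}\phi(x,w_j)$.

Both methods solve an $n\times m$ least squares problem, and both approximate the same KRR. Two questions arise.

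1. At equal $m$, which method has the smaller test error?
2. How many landmarks are needed to match KRR?

Yang, Li, Mahdavi, Jin and Zhou [YLM+12] studied the first question. They gave experiments in favor of the Nyström method, and a better upper bound for it when the kernel has a large eigengap. Upper bounds cannot order the two errors, however. For the second question, the standard sufficient conditions lose constants and logarithms [Bac13, EM15, RCR15].

We answer both questions for covariates uniform on the sphere in high dimension. In this model the test error is known exactly for KRR [GMMM21, XHM+22] and for random features [MM22, HLM24]. Those analyses do not cover (1), because the landmarks are usually training points, so the features depend on the samples on which they are fitted.

Our proof separates the two roles of the landmarks. Up to negligible terms, (1) first runs KRR on the landmarks alone. It then corrects the result by a generalized ridge regression on the remaining samples, which are independent of the first stage.

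### 1.1 Summary of the Nyström asymptotics in the polynomial scaling

Let $\ell=\lceil\kappa_1\rceil$, and let $\psi_1$ be the limit of $m/(d^\ell/\ell!)$.

**Exact test error.** Degrees below $\ell$ are learned completely, and degrees above $\ell$ are not learned. The error at degree $\ell$ is an integral against the Marchenko–Pastur law, determined by one scalar fixed point (Theorem 1).

**Number of landmarks.** When $\kappa_2>\ell$, the unexplained fraction of the degree-$\ell$ component is $(1-\psi_1)_+$. No $m$-dimensional space chosen without the labels does better on average over the orientation of the target.

**Comparison with random features.** One explicit ridge parameter makes Nyström regression at least as good as random feature regression with any ridge parameter. This holds for every admissible activation, noise level and ratio $m/n$ (Theorem 2).

**General spectra.** In the Gaussian covariate model, the comparison holds with no asymptotics and no decay assumption (Theorem 3).

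The results concern the expected test error in these two models. We make no claim for arbitrary covariate distributions, since uniform landmarks can do poorly on irregular designs [YPW17].

Section 2 states the results on the sphere, and Section 3 treats the Gaussian model. Sections 4 and 5 prove Theorems 1 and 2. The appendices contain the supporting estimates and the proof of Theorem 3.

### 1.2 Related work

Nyström regression matches the rate of KRR once $m$ exceeds a suitable effective dimension by a logarithmic factor. This was shown for fixed designs in [Bac13, EM15] and for random designs in [RCR15]. The corresponding bounds for random features are in [RR17]. Precise formulas for sketched low-rank approximation appear in [DLLM20]; they concern the approximation of a matrix rather than the test error.

Exact test errors for random features were obtained in the linear scaling by [MM22, AP20], and in the polynomial scaling by Hu, Lu and Misiakiewicz [HLM24]. General spectra are treated in [DLM24] under a concentration assumption. We use the formula of [HLM24] for the random feature side of Theorem 2. To our knowledge, no exact formula was available for (1), and no inequality between the two errors was known at this precision.

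Several of our tools are established. The splitting of a kernel into low, critical and high degrees is from [GMMM21, XHM+22]. Proposition 1 is the generalized ridge formula of [WX20, HMRT22], which we prove for our features by a leave-one-out argument in the style of [BZ08]. The coupling of landmarks with weights in Theorem 3 is related to the duality in [Bac17]. Our ridge parameter adds a residual variance to the noise, as sparse Gaussian process methods do pointwise [SG06].

### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function or the operator norm of a matrix. For an $N\times N$ matrix, $\operatorname{tr}=N^{-1}\operatorname{Tr}$. Constants $C$ do not depend on $d$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-D})$ for every $D$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le d^\epsilon Y$ w.o.p. for every $\epsilon>0$.

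## 2 Main Results

### 2.1 Functions and kernels on the sphere

The covariates are uniform on the unit sphere $\mathbb S^{d-1}$. Let $\mathsf P_k$ be the projection onto the spherical harmonics of degree $k$, and let $(Y_{ks})_{s\le N_k}$ be an orthonormal basis of that space. The dimension $N_k$ increases with $k$, and $N_k=(1+o(1))d^k/k!$ for fixed $k$. Define

$$u_k(x)=N_k^{-1/2}(Y_{ks}(x))_{s\le N_k},\qquad Q_k(x,x')=\langle u_k(x),u_k(x')\rangle .$$

Then $|u_k(x)|=1$ and $\mathbb E\,u_ku_k^{\mathsf T}=I/N_k$. Moreover, $Q_k$ is a polynomial of degree $k$ in $\langle x,x'\rangle$. An inner-product kernel and its norm take the form

$$K=\sum_{k\ge0}\mu_{k,d}Q_k,\quad \mu_{k,d}\ge0,\qquad \|v\|_{\mathcal H}^2=\sum_{k\ge0}\frac{N_k}{\mu_{k,d}}\|\mathsf P_kv\|^2. \tag{2}$$

### 2.2 Assumptions

Let $m/d^{\kappa_1}$ and $n/d^{\kappa_2}$ converge to positive constants, where $0<\kappa_1\le\kappa_2$. Set

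$$\ell=\lceil\kappa_1\rceil,\qquad N=N_\ell,\qquad \psi_1=\lim m/N\in[0,\infty),\qquad \psi_2=\lim n/N\in[0,\infty].$$

We treat two landmark schemes, indexed by $\iota$.

- *Subsampled landmarks* ($\iota=1$): $m\le n$ and $z_j=x_j$. This is the usual method, and $m=n$ gives KRR.
- *Independent landmarks* ($\iota=0$): the $z_j$ are additional uniform points without labels.

**Assumption 1 (Kernel).** We have $\mu_{k,d}\to\mu_k\in(0,\infty)$ for $k\le\ell$, and $\sum_{k>\ell}\mu_{k,d}\to\mu_{>\ell}\in(0,\infty)$.

This holds for any fixed power series in $\langle x,x'\rangle$ with positive summable coefficients. The Gaussian and Laplace kernels are examples.

**Assumption 2 (Target and noise).** The targets $f_*=f_{*,d}$ are deterministic. The norms $F_{k,d}=\|\mathsf P_kf_*\|$ satisfy $\sum_k(F_{k,d}-F_k)^2\to0$ for a square-summable sequence $(F_k)$. The noise variables are i.i.d., independent of everything else, with mean zero and variance $\rho^2$.

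We write $F_{>\ell}^2=\sum_{k>\ell}F_k^2$. The next assumption is used only for the comparison.

**Assumption 3 (Random features).** The kernel is generated by $\phi(x,w)=\sigma(\sqrt d\langle w,x\rangle)$, where $w$ is uniform on $\mathbb S^{d-1}$ and $|\sigma(t)|\le C(1+|t|)^C$.

In this case, $\mu_k$ is the square of the $k$-th normalized Hermite coefficient of $\sigma$.

The test errors are $R_{\rm Nys}(\lambda)=\mathbb E\|\hat f_{\rm Nys}-f_*\|^2$ and $R_{\rm RF}(\lambda)=\mathbb E\|\hat f_{\rm RF}-f_*\|^2$. The expectations are over the data and the landmarks or weights.

### 2.3 Statement of the main theorems

Let $\nu$ be the Marchenko–Pastur law

$$\nu(ds)=(1-\psi_1)_+\delta_0(ds)+\frac{\sqrt{[4\psi_1-(s-1-\psi_1)^2]_+}}{2\pi s}\,ds .$$

For $x>0$, put $a(x)=\int\frac{s}{s+x}\,d\nu$. This is the unique root smaller than $1$ of

$$(1-a)(\psi_1-a)=ax. \tag{3}$$

**Definition 1 (Fixed point).** For a bounded continuous $h\ge0$ on $[0,\infty)$ and $\varphi\ge0$, let $\chi(h,\varphi)$ be the solution $\chi\ge0$ of

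$$\chi=\int\frac{h}{1+\varphi h/(1+\chi)}\,d\nu. \tag{4}$$

After division by $1+\chi$, the left side increases from $0$ to $1$, and the right side is nonincreasing and tends to $0$. The solution therefore exists and is unique. The same observation gives, for $x\ge0$,

$$x\ge\chi(h,\varphi)\iff x\ge\int\frac{h}{1+\varphi h/(1+x)}\,d\nu. \tag{5}$$

**Definition 2 (Asymptotic formula).** Set

$$\gamma=\frac{\mu_{>\ell}}{\mu_\ell},\quad \bar\lambda=\frac{\lambda}{\mu_\ell},\quad \eta=\gamma+\bar\lambda,\quad \tau^2=F_{>\ell}^2+\rho^2,\quad q(s)=\frac{s}{s+\gamma}.$$

*(1) Sample-limited regime $\kappa_2\le\ell$.* Let $\varphi=\psi_2-\iota\psi_1$, and define

$$\begin{aligned}
\iota=1:&\qquad h(s)=\frac{q(s)}{s+\eta},&& b(s)=\frac{F_\ell^2\eta^2+\tau^2s}{(s+\eta)^2},\\
\iota=0:&\qquad h(s)=\frac{q(s)}{\bar\lambda},&& b(s)=F_\ell^2 .
\end{aligned}$$

With $\chi=\chi(h,\varphi)$ and $c=\varphi/(1+\chi)$, put

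$$\omega=\frac{c}{1+\chi}\int\frac{h^2\,d\nu}{(1+ch)^2},\qquad
\mathsf r=\frac1{1-\omega}\left[\int\frac{b\,d\nu}{(1+ch)^2}+\tau^2\omega\right]. \tag{6}$$

Note that $\omega\le\chi/(1+\chi)<1$.

*(2) Sample-rich regime $\kappa_2>\ell$.* Put $\mathsf r=(1-\psi_1)_+F_\ell^2$.

**Theorem 1 (Nyström asymptotics).** *Under Assumptions 1 and 2, for either landmark scheme and every fixed $\lambda>0$,*

$$\lim_{d\to\infty}R_{\rm Nys}(\lambda)=F_{>\ell}^2+\mathsf r .$$

**Theorem 2 (Comparison with random features).** *Suppose that Assumptions 1–3 hold and $F_\ell>0$. Let*

$$\lambda_*=\mu_\ell\left(\tau^2/F_\ell^2+1-a(\gamma)\right).$$

*For either landmark scheme, and with the same $m$ and $n$ for both methods,*

$$\lim_{d\to\infty}R_{\rm Nys}(\lambda_*)\ \le\ \inf_{\lambda>0}\ \liminf_{d\to\infty}R_{\rm RF}(\lambda).$$

*The inequality is strict if $\kappa_1$ is an integer.*

### 2.4 Discussion

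**Optimal number of landmarks.** Suppose $\kappa_1=\ell<\kappa_2<\ell+1$, so that KRR has limiting error $F_{>\ell}^2$ [GMMM21]. If $F_\ell>0$, Nyström regression matches KRR exactly when $\psi_1\ge1$. By Lemma 1(b), leverage scores, greedy selection and clustering cannot lower this threshold for a randomly oriented target.

Random features leave a fraction $1-a(\gamma)>0$ of the degree-$\ell$ component unexplained. By (3), reducing this fraction to $\epsilon$ requires $\psi_1=(1-\epsilon)(1+\gamma/\epsilon)$. For example, at $\gamma=\psi_1=1$ they miss about $62\%$ of that component, and the Nyström method misses none of it.

**No interpolation peak.** For subsampled landmarks, $\chi\le\sup h\le1/(4\gamma)$. Hence

$$\mathsf r+\tau^2\le\Big(1+\frac1{4\gamma}\Big)\Big(F_\ell^2+\tau^2+\frac{\tau^2}{4\gamma}\Big),$$

uniformly in $\psi_1$, $\psi_2$ and $\lambda$. With noisy labels, the random feature error instead diverges at $m=n$ as $\lambda\to0$.

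**Discarding labels can beat KRR.** The high degrees impose a ridge of at least $\gamma$ on KRR. Taking $m=n$ in (6) and applying Jensen's inequality gives $\mathsf r\ge F_\ell^2\gamma^2/(\psi_2+\gamma)^2$ for every $\lambda>0$.

Independent landmarks remove this ridge. Suppose $2<\psi_2<\infty$, take $N$ training points as landmarks, and discard their labels. This is the case $\iota=0$, $\psi_1=1$, $\varphi=\psi_2-1$. Equation (4) gives $c=\varphi-c\chi\ge\varphi-1$. As $\lambda\to0$, we therefore get $\omega\to1/\varphi$ and $\mathsf r\to\tau^2/(\psi_2-2)$. When $\tau^2$ is small, this is below the error of KRR at every positive ridge.

## 3 Comparison in a Gaussian Covariate Model

The comparison does not depend on the spectrum of the sphere. To show this, we use the standard model in which the eigenfunctions of the kernel are replaced by independent Gaussians. Let $\Sigma\succeq0$ be diagonal, possibly infinite, with finite trace and rank at least $m$.

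- (a) A covariate $g$ is a sequence of i.i.d. standard Gaussians, and $K(g,g')=\langle g,\Sigma g'\rangle$.
- (b) The random features are $\phi(g,w)=\langle\Sigma^{1/2}w,g\rangle$, with $w$ standard Gaussian.
- (c) The target is drawn from the Gaussian process with covariance $K$. That is, $f_*=\phi(\cdot,w_0)$ for an independent $w_0$. The noise variance is $\rho^2>0$.

For independent landmarks, write $k(g)=(K(g,z_j))_{j\le m}$ and $K_{zz}=(K(z_i,z_j))_{i,j\le m}$. Their mean residual variance is

$$e=\mathbb E_g\big[K(g,g)-k(g)^{\mathsf T}K_{zz}^{-1}k(g)\big].$$

This quantity does not involve the labels.

**Theorem 3 (Finite-sample comparison).** *Let $n>m$, and let $\hat f_{\rm Nys}$ use independent landmarks and $\lambda=\rho^2+e$. Let $\hat f_{\rm RF}$ be any combination of $m$ random features with coefficient vector $Ly$, where $L$ is an arbitrary function of the weights and of the $n\times m$ feature matrix. Then, averaging also over the target,*

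$$\mathbb E\|\hat f_{\rm Nys}-f_*\|^2\le\mathbb E\|\hat f_{\rm RF}-f_*\|^2 .$$

The competitors include ridge regression with any quadratic penalty. The proof is in Appendix C. It rests on one identity: in whitened coordinates, the prior covariance encoded by the Nyström penalty has the same eigenvalues as the covariance of the signal captured by random features. The Nyström space captures at least this much signal, and the surplus is never more harmful than noise of the same variance.

## 4 Proof of Theorem 1

### 4.1 Background and notations

Multiplying $K$ and $\lambda$ by a common factor does not change (1), so we take $\mu_{\ell,d}=1$. In this section, $\gamma,\lambda,F_k,\tau$ denote their values at finite $d$. All estimates are uniform as these converge.

Comparing (1) with $v=0$ gives

$$\|\hat f\|^2\le C\|\hat f\|_{\mathcal H}^2\le C|y|^2/\lambda. \tag{7}$$

The resulting bound on $\|\hat f\|^2$ also holds for random features.

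**Lemma 1 (Symmetrization).** *Let $f$ be a centered Gaussian field with covariance $\sum_kF_k^2Q_k$, independent of the points, weights and noise.*

*(a) Replacing $f_*$ by $f$ changes neither $R_{\rm Nys}$ nor $R_{\rm RF}$. Both have the form $\sum_kF_k^2r_{k,d}+\rho^2r_{\varepsilon,d}$, with nonnegative coefficients that do not depend on the target.*

*(b) If $\mathcal V$ is a random subspace of dimension at most $m$, independent of $f$, then*

$$\mathbb E\operatorname{dist}(f,\mathcal V)^2\ge(1-m/N)_+F_\ell^2+(1-m/N_{\ell+1})F_{>\ell}^2.$$

*Proof.* Both estimators are linear in $y$. The noiseless expected error is therefore a nonnegative quadratic form in the target. It is bounded by (7), and it is rotation invariant. The spaces of harmonics are inequivalent irreducible representations, so Schur's lemma gives (a).

For (b), the left side equals $\sum_kF_k^2\big(1-\operatorname{Tr}(\mathsf P_k\mathsf P_{\mathcal V})/N_k\big)$, and $\operatorname{Tr}(\mathsf P_k\mathsf P_{\mathcal V})\le\min(m,N_k)$. ∎

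We work with $f$ from now on. Conditionally on all covariates and landmarks, the expected error is at most $Cn$ by (7). We may thus restrict to any event that depends only on these points and holds w.o.p.

Write $u=u_\ell$. For a set of points, let $U$ have rows $u(x)$, and let $\Psi$ have rows $(Y_{ks}(x))_{k<\ell,\,s\le N_k}$. The matrix $\Psi$ has $N_{<\ell}=O(d^{\ell-1})$ columns. The next lemma is proved in Appendix A.

**Lemma 2 (Matrix estimates).** *Take $M=O(d^\ell)$ independent uniform points.*

*(a) Their Gram matrices satisfy $\sup_{k>\ell}\|Q_k-I\|\prec d^{-1/2}$.*

*(b) We have $\|U\|\prec1$. If $M\ge d^{\ell-1+\delta}$ for a fixed $\delta>0$, then $\frac12I\preceq\Psi^{\mathsf T}\Psi/M\preceq2I$ w.o.p.*

*(c) If $A$ is independent of a uniform point $x$, then $u(x)^{\mathsf T}Au(x)-\operatorname{tr}A\prec d^{-1/2}\|A\|$.*

*(d) If $M/N\to\psi_1$, the spectral distribution of $U^{\mathsf T}U$ converges weakly to $\nu$, in probability.*

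Subscripts $x$ and $z$ refer to the labeled points and the landmarks. Let $D$ be diagonal with entries $\mu_{k,d}/N_k$ for $k<\ell$, repeated according to multiplicity. Separating the low degrees gives

$$K_{xz}=\Psi_xD\Psi_z^{\mathsf T}+K'_{xz},\qquad K_{zz}=\Psi_zD\Psi_z^{\mathsf T}+K'_{zz}.$$

A function $v=\sum_j\alpha_jK(\cdot,z_j)$ has low-degree coefficients $\beta=D\Psi_z^{\mathsf T}\alpha$. Its degree-$\ell$ part is $\langle\theta,u(\cdot)\rangle$ with $\theta=U_z^{\mathsf T}\alpha$, and this part has squared norm $|\theta|^2/N$.

By Lemma 2(a), $K_{zz}\succeq K_{zz}'\succeq\frac\gamma2I$ w.o.p. Together with (2), this gives

$$|\alpha|^2\le C\|v\|_{\mathcal H}^2,\qquad \|\mathsf P_{\ge k}v\|^2\le C\|v\|_{\mathcal H}^2/N_k. \tag{8}$$

### 4.2 Sample-limited regime $\kappa_2\le\ell$

Let $E\in\mathbb R^{n\times m}$ have entries $E_{ij}=\iota\mathbf 1_{i=j}$. Apply Lemma 2(a) to all the distinct points. It shows that $K'_{xz}$ and $K'_{zz}$ are within $O_\prec(d^{-1/2})$, in operator norm, of

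$$K^0_{xz}=U_xU_z^{\mathsf T}+\gamma E,\qquad K^0_{zz}=U_zU_z^{\mathsf T}+\gamma I.$$

All four matrices have norm $O_\prec(1)$.

**Step 1: Low-degree targets are learned.** Suppose $y=\Psi_x\beta_*$ with $|\beta_*|=1$. The estimates below are uniform in $\beta_*$. Put

$$\alpha_0=\Psi_z(\Psi_z^{\mathsf T}\Psi_z)^{-1}D^{-1}\beta_* .$$

Then $|\alpha_0|^2\prec d^{2(\ell-1)}/m\prec d^{\ell-1}$. Moreover,

$$y-K_{xz}\alpha_0=-K'_{xz}\alpha_0,\qquad \alpha_0^{\mathsf T}K_{zz}\alpha_0=\beta_*^{\mathsf T}D^{-1}\beta_*+\alpha_0^{\mathsf T}K'_{zz}\alpha_0 .$$

The minimum in (1) is therefore $O_\prec(d^{\ell-1})$. By (8), $\|\mathsf P_{\ge\ell}\hat f\|^2\prec1/d$ and $|\hat\alpha|^2\prec d^{\ell-1}$. Finally,

$$\Psi_x(\hat\beta-\beta_*)=(K_{xz}\hat\alpha-y)-K'_{xz}\hat\alpha ,$$

so Lemma 2(b) gives $|\hat\beta-\beta_*|^2\prec d^{\ell-1}/n$. Hence $r_{k,d}\to0$ for $k<\ell$. We may assume from now on in this subsection that $\mathsf P_{<\ell}f=0$.

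**Step 2: Reduction to degree $\ell$.** Write $y=U_x\theta_*+\zeta$, where $\theta_*\sim\mathsf N(0,F_\ell^2I_N)$ and $\zeta$ collects the higher degrees and the noise. Conditionally on the points,

$$\operatorname{Cov}(\zeta)=\tau^2I+O_\prec(d^{-1/2}),\qquad \|\operatorname{Cov}(y)\|\prec1 .$$

The error decomposes as

$$\|\hat f-f\|^2=|\hat\beta|^2+\frac1N|\hat\theta-\theta_*|^2+\|\mathsf P_{>\ell}(\hat f-f)\|^2. \tag{9}$$

By (7) and (8), $\mathbb E\|\mathsf P_{>\ell}\hat f\|^2\le Cn/N_{\ell+1}\to0$. The expectation of the last term thus tends to $F_{>\ell}^2$.

For the first term, $|K_{xz}\hat\alpha|\le|y|$ and $|\hat\alpha|\le C|y|$ for every $y$. Hence $|\Psi_x\hat\beta|\prec|y|$ uniformly in $y$. The linear map $y\mapsto\hat\beta$ therefore has norm $O_\prec(n^{-1/2})$ and rank at most $N_{<\ell}$. It contributes $O_\prec(d^{\ell-1}/n)$.

For the middle term, define $\mathcal L(A,B)=(A^{\mathsf T}A+\lambda B)^{-1}A^{\mathsf T}$, so that $\hat\alpha=\mathcal L(K_{xz},K_{zz})y$. Whenever $B\succeq\frac\gamma2I$, we have $\|\mathcal L(A,B)\|\le C$. Replacing $K$ by $K'$ changes $\mathcal L$ by a matrix of rank at most $4N_{<\ell}$. Replacing $K'$ by $K^0$ changes it by $O_\prec(d^{-1/2})$ in norm. Consequently,

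$$\frac1N\big\|U_z^{\mathsf T}\big[\mathcal L(K_{xz},K_{zz})-\mathcal L(K^0_{xz},K^0_{zz})\big]\big\|_F^2\prec\frac1d .$$

Up to an error $O_\prec(d^{-1/2})$, we may therefore compute the conditional expectation of the middle term with $K^0$ in place of $K$, and with $\operatorname{Cov}(\zeta)=\tau^2I$.

**Step 3: Separating the two roles of the landmarks.** Let $U$, $y'$ and $\zeta'$ refer to the $n'=n-\iota m$ labeled points that are not landmarks. Let $y_z$ be the landmark labels when $\iota=1$. Put

$$W=U^{\mathsf T}U,\qquad S=U_z^{\mathsf T}U_z,\qquad J=K^0_{zz}.$$

The normal equations are

$$(\iota J^2+\lambda J+U_zWU_z^{\mathsf T})\hat\alpha=\iota Jy_z+U_zU^{\mathsf T}y'.$$

Multiply on the left by $U_z^{\mathsf T}(\iota J^2+\lambda J)^{-1}$. This yields

$$(I+HW)\hat\theta=\theta_0+HU^{\mathsf T}y',\qquad H=h(S),\qquad \theta_0=\iota(S+\eta I)^{-1}U_z^{\mathsf T}y_z .$$

When $\iota=1$, the vector $\theta_0$ is the KRR estimate from the landmarks alone. With $T=(I+HW)^{-1}$ and $G=TH$, we obtain

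$$\hat\theta-\theta_*=T(\theta_0-\theta_*)+GU^{\mathsf T}\zeta'.$$

The vector $\theta_0-\theta_*$ has covariance $B=b(S)$ and is uncorrelated with $\zeta'$. The matrix $G$ is symmetric. The middle term of (9) therefore has conditional expectation

$$\operatorname{tr}(TBT^{\mathsf T})+\tau^2\operatorname{tr}(GWG). \tag{10}$$

The matrices $H$ and $B$ are independent of $W$.

**Step 4: Computing the traces.** The following proposition is proved in Appendix B.

**Proposition 1.** *Let $H,B\succeq0$ be commuting matrices of bounded norm. Let $W=\sum_{i\le n'}u(x_i)u(x_i)^{\mathsf T}$ be independent of them, with $n'=O(N)$. Define $T$ and $G$ as above, and put*

$$\hat\chi=\operatorname{tr}G,\qquad \hat c=\frac{n'/N}{1+\hat\chi},\qquad \hat\omega=\frac{\hat c}{1+\hat\chi}\operatorname{tr}\big[H^2(I+\hat cH)^{-2}\big].$$

*Then $1-\hat\omega$ is bounded below by a positive constant w.o.p. Up to errors $O_\prec(d^{-1/2})$,*

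$$\hat\chi\approx\operatorname{tr}\big[H(I+\hat cH)^{-1}\big],\quad
\operatorname{tr}(GWG)\approx\frac{\hat\omega}{1-\hat\omega},\quad
\operatorname{tr}(TBT^{\mathsf T})\approx\frac{\operatorname{tr}[B(I+\hat cH)^{-2}]}{1-\hat\omega}.$$

The functions $h$ and $b$ are bounded and continuous, and $0\le\hat\chi\le\sup h$. By Lemma 2(d) and the first relation, every subsequential limit of $\hat\chi$ solves (4). Hence $\hat\chi\to\chi$ in probability.

The other two relations show that (10) converges to $\mathsf r$ in probability and is bounded by a constant w.o.p. Taking expectations in (9) proves the theorem in this regime.

### 4.3 Sample-rich regime $\kappa_2>\ell$

The lower bound is Lemma 1(b). For the upper bound, fix $\delta>0$ with $n'\ge d^{\ell+\delta}$. We work on the event

$$K_{zz}\succeq\tfrac\gamma2I,\qquad \|\Psi_z\|^2\le2m,\qquad \|K'_{zz}\|\le d^{\delta/2}.$$

It depends only on the landmarks and holds w.o.p. Expectations below are restricted to it.

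**Step 1: The population minimizer.** Define

$$\Pi(v)=\iota\sum_{j\le m}(y_j-v(z_j))^2+\lambda\|v\|_{\mathcal H}^2,\qquad v_*=\arg\min_{v\in\mathcal V}\ \|f-v\|^2+\Pi(v)/n'.$$

We compare $v_*$ with an auxiliary estimator. Fix $\varphi>0$. Let $g\in\mathcal V$ be the estimator (1) trained only on $\lceil\varphi N\rceil$ fresh samples. Section 4.2, with $\iota=0$, gives the limit of $\mathbb E\|f-g\|^2$.

As $\varphi\to\infty$, we have $c\to\infty$ and $\omega\le\chi\le1/c\to0$. That limit therefore tends to

$$F_{>\ell}^2+F_\ell^2\,\nu(\{0\})=F_{>\ell}^2+(1-\psi_1)_+F_\ell^2. \tag{11}$$

By (7), $\mathbb E\|g\|_{\mathcal H}^2=O(d^\ell)$. Splitting off the low degrees gives

$$\sum_jg(z_j)^2\le4m\|g\|^2+2d^{\delta/2}\|g\|_{\mathcal H}^2 .$$

Thus $\mathbb E\,\Pi(g)=o(n')$ for each fixed $\varphi$. By the optimality of $v_*$, $\limsup\mathbb E\|f-v_*\|^2$ is at most (11).

**Step 2: A fourth moment bound.** Equip $\mathcal V$ with the norm

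$$\|v\|_\star^2=\|v\|^2+\frac1{n'}\Big(\iota\sum_jv(z_j)^2+\lambda\|v\|_{\mathcal H}^2\Big).$$

Fix an integer $L>2(\kappa_1+\kappa_2)$. Hypercontractivity on the sphere [Bec92] gives $\|\mathsf P_{\le L}v\|_{L^4}\le C\|v\|$.

The function $\mathsf P_{>L}K(\cdot,z_j)$ is bounded by $C$ and has squared $L^2$ norm at most $C/N_L$. By (8),

$$\|\mathsf P_{>L}v\|_{L^4}\le C\sqrt m\,N_L^{-1/4}\|v\|_{\mathcal H}\le C\|v\|_{\mathcal H}/\sqrt{n'} .$$

We conclude that

$$\|v\|_{L^4}\le C\|v\|_\star\qquad\text{for all }v\in\mathcal V. \tag{12}$$

**Step 3: The estimation error.** Let $\xi(x)\in\mathbb R^m$ list the values of a $\|\cdot\|_\star$-orthonormal basis, chosen as a function of the landmarks. Let $\Gamma=\mathbb E_x\,\xi\xi^{\mathsf T}\preceq I$, and let $\hat\Gamma$ be its empirical version on the $n'$ other points.

By (12), Cauchy–Schwarz and Markov's inequality, every unit vector $w$ satisfies

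$$\mathbb E_x\big[\langle w,\xi\rangle^2\mathbf 1_{|\xi|^2>tm}\big]\le C/\sqrt t .$$

Choose a constant $t$ that makes this at most $1/4$. The matrix Bernstein inequality [Tro12], applied to the truncated vectors, then gives $\hat\Gamma\succeq\Gamma-\frac12I$ w.o.p.

In these coordinates, the objective (1) divided by $2n'$ has Hessian $I-\Gamma+\hat\Gamma\succeq\frac12I$. Its population version has zero gradient at $v_*$. With $r_i=y_i-v_*(x_i)$, it follows that

$$\|\hat f-v_*\|_\star\le\frac2{n'}\Big|\sum_i\big(r_i\xi(x_i)-\mathbb E'[r_i\xi(x_i)]\big)\Big| .$$

Here the sum runs over the $n'$ other points, and $\mathbb E'$ conditions on $f$, the landmarks and their labels. The second moment of the right side is at most $4\,\mathbb E[r_i^2|\xi(x_i)|^2]/n'$.

The variance of $f(x)$ does not depend on $x$, so $\mathbb E[y_i^2|\xi(x_i)|^2]\le Cm$. By (12), $\mathbb E_x[v_*^2|\xi|^2]\le Cm\|v_*\|_\star^2$. Since $v_*$ is a least squares projection, $\|v_*\|_\star^2\le\|f\|^2+\iota|y_z|^2/n'$, which has bounded expectation.

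The estimation error is thus $O(m/n')=o(1)$ in mean square. Together with Step 1, this proves Theorem 1. ∎

## 5 Proof of Theorem 2

If $\kappa_1$ is not an integer, then $\nu=\delta_0$ and $\mathsf r=F_\ell^2$. Lemma 1 shows that random features cannot do better. We now assume $\kappa_1=\ell$.

### 5.1 The random feature formula

We use the following result, rewritten in our notation.

**Theorem ([HLM24], Theorem 1 and Appendix G).** *Suppose that Assumptions 1 and 3 hold, that the noise is Gaussian, and that the target is Gaussian with covariance $\sum_{k\ge\ell}F_k^2Q_k$, with fixed summable $F_k^2$. For each $\lambda>0$, $R_{\rm RF}(\lambda)\to F_{>\ell}^2+\mathsf r_{\rm RF}$. If $\kappa_2>\kappa_1=\ell$, then $\mathsf r_{\rm RF}=F_\ell^2(1-a(\gamma))$. If $\kappa_2=\kappa_1=\ell$, then*

$$\mathsf r_{\rm RF}+\tau^2=-\frac{F_\ell^2t_2'(z)+\tau^2t_1'(z)}{t_1(z)^2},\qquad z=\frac\lambda{\mu_{>\ell}}, \tag{13}$$

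*where $t_1,t_2$ are positive smooth functions on $(0,\infty)$ that satisfy*

$$\psi_2t_1t_2(1-zt_1)=\psi_1\Big[t_1t_2-\frac{\gamma(t_1-t_2)}{\psi_2}\Big]=(t_1-t_2)(\gamma t_1+t_2). \tag{14}$$

Applied to one degree at a time, and to pure noise, this gives the limits of the coefficients $r_{k,d}$, $k\ge\ell$, and $r_{\varepsilon,d}$ in Lemma 1(a). Fatou's lemma then gives $\liminf R_{\rm RF}(\lambda)\ge F_{>\ell}^2+\mathsf r_{\rm RF}$ under Assumption 2.

If $\kappa_2>\ell$, the claim follows from $a(\gamma)<\nu((0,\infty))=\min(1,\psi_1)$.

It remains to treat $\kappa_1=\kappa_2=\ell$. By homogeneity, take $F_\ell=1$. Write

$$\bar\lambda=\tau^2+1-a(\gamma),\qquad h_0=q/\bar\lambda .$$

Let $h,b,\varphi,\chi,c,\omega,\mathsf r$ be the quantities of Definition 2 at this $\bar\lambda$. We will prove that, for every random feature ridge parameter,

$$\mathsf r+\tau^2\ <\ \bar\lambda(1+\chi)\ \le\ \mathsf r_{\rm RF}+\tau^2. \tag{15}$$

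The middle quantity does not depend on that parameter, so (15) implies the theorem.

### 5.2 Upper bound for the Nyström method

We claim that

$$b\le1-q+\bar\lambda h .$$

For $\iota=0$, both sides equal $1$. For $\iota=1$, the right side equals $\eta/(s+\eta)$. Since $\tau^2<\eta$, this is strictly larger than $b(s)$ for $s>0$.

Using (6) and $\int q\,d\nu=a(\gamma)$, we get

$$(1-\omega)(\mathsf r+\tau^2)=\tau^2+\int\frac{b\,d\nu}{(1+ch)^2}<\bar\lambda+\bar\lambda\int\frac{h\,d\nu}{(1+ch)^2}.$$

For $\iota=0$, strictness comes from $c>0$, which gives $(1-q)/(1+ch)^2<1-q$ on $s>0$.

The last integral equals $\chi-(1+\chi)\omega$. The right side is therefore $\bar\lambda(1+\chi)(1-\omega)$. This proves the first inequality in (15).

### 5.3 Lower bound for random features

Set $A=1-t_2/t_1<1$ and $\vartheta=\gamma\psi_1/(\psi_2t_1)$. Dividing (14) by $t_1^2$ gives

$$\psi_2(1-A)(1-zt_1)=\psi_1(1-A)-A\vartheta=A(\gamma+1-A).$$

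The second equality is (3) at $x=\gamma+\vartheta$. Hence $A=a(\gamma+\vartheta)$.

Let $\tilde\nu=\nu+(\psi_1-1)\delta_0$. This is a positive measure of mass $\psi_1$ that agrees with $\nu$ on $(0,\infty)$. It satisfies $\int d\tilde\nu/(s+x)=(\psi_1-a(x))/x$. With $p(s)=(s+\gamma)/(s+\gamma+\vartheta)$, the two equalities become

$$z=\frac1{t_1}\Big(1-\frac1{\psi_2}\int p\,d\tilde\nu\Big),\qquad t_2=t_1\Big(1-\int qp\,d\nu\Big).$$

Differentiate in $z$, using that $\vartheta$ is proportional to $1/t_1$ and that $\vartheta\,\partial_\vartheta p=-p(1-p)$. We find

$$-\frac{t_1'}{t_1^2}=\Big(1-\frac1{\psi_2}\int p^2\,d\tilde\nu\Big)^{-1},\qquad t_2'=t_1'\Big(1-a(\gamma)+\int q(1-p)^2\,d\nu\Big).$$

The first expression is positive because $\int p^2d\tilde\nu<\int p\,d\tilde\nu<\psi_2$. By (13), $Y=\mathsf r_{\rm RF}+\tau^2$ is positive and satisfies

$$Y=\bar\lambda+\int q(1-p)^2\,d\nu+\frac Y{\psi_2}\int p^2\,d\tilde\nu .$$

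In particular, $Y=\bar\lambda(1+x)$ for some $x\ge0$. On $s>0$, apply the inequality $q(1-p)^2+vp^2\ge qv/(q+v)$ with $v=Y/\psi_2$. This gives

$$x\ge\int\frac{h_0}{1+\psi_2h_0/(1+x)}\,d\nu. \tag{16}$$

### 5.4 Comparing the fixed points

It remains to show that $\chi\le x$. For $\iota=0$, this follows directly from (5) and (16). For $\iota=1$, we need to know that labels at the landmarks are at least as useful as labels at fresh points.

**Lemma 3 (Rearrangement).** *If $g\ge0$ is bounded, continuous and nondecreasing, then*

$$\int\frac{g(s)}{1+sg(s)}\,d\nu\le\chi(g,\psi_1).$$

*Proof.* Let $W=U^{\mathsf T}U$ be formed from $m$ uniform points, with eigenvalues $s_1\le\dots\le s_N$. Let $\bar s_i$ be the $(i-\frac12)/N$ quantile of $\nu$, and set $H=\operatorname{diag}(g(\bar s_i))$.

Suppose first that $H$ is invertible. By Lidskii's theorem [Bha97, Section III.4], the spectrum of $H^{-1}+W$ majorizes the sum of the two spectra arranged in opposite orders. The convexity of $t\mapsto1/t$ then gives

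$$\operatorname{tr}\big[(I+HW)^{-1}H\big]\ge\frac1N\sum_i\frac{g(\bar s_i)}{1+s_ig(\bar s_i)} .$$

This extends to singular $H$ by continuity.

The left side converges to $\chi(g,\psi_1)$ by Proposition 1. The right side converges to the stated integral by Lemma 2(d) and bounded convergence, since weak convergence implies almost everywhere convergence of quantile functions. ∎

Put $c'=\varphi/(1+x)$ and $g=h_0/(1+c'h_0)$. This function is nondecreasing. Since $\psi_2=\varphi+\psi_1$, inequality (16) reads

$$x\ge\int\frac{g}{1+\psi_1g/(1+x)}\,d\nu .$$

By (5), $x\ge\chi(g,\psi_1)$.

For $s>0$, we have $1/h=(s+\gamma)/q+1/h_0\ge s+1/h_0$. Also $h(0)=g(0)=0$. Lemma 3 now gives

$$\int\frac{h}{1+c'h}\,d\nu\le\int\frac{g}{1+sg}\,d\nu\le\chi(g,\psi_1)\le x .$$

A final application of (5) yields $\chi(h,\varphi)\le x$. This proves (15) and Theorem 2. ∎

## References

- [AP20] B. Adlam, J. Pennington. The neural tangent kernel in high dimensions: triple descent and a multi-scale theory of generalization. ICML, 2020.
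- [Bac13] F. Bach. Sharp analysis of low-rank kernel matrix approximations. COLT, 2013.
- [Bac17] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. JMLR, 2017.
- [Bec92] W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere. PNAS, 1992.
- [Bha97] R. Bhatia. *Matrix Analysis*. Springer, 1997.
- [BZ08] Z. Bai, W. Zhou. Large sample covariance matrices without independence structures in columns. Statistica Sinica, 2008.
- [DLLM20] M. Dereziński, F. Liang, Z. Liao, M. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. NeurIPS, 2020.
- [DLM24] L. Defilippis, B. Loureiro, T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. NeurIPS, 2024.
- [EM15] A. El Alaoui, M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. NeurIPS, 2015.
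- [GMMM21] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Annals of Statistics, 2021.
- [HLM24] H. Hu, Y. M. Lu, T. Misiakiewicz. Asymptotics of random feature regression beyond the linear scaling regime. arXiv:2403.08160.
- [HMRT22] T. Hastie, A. Montanari, S. Rosset, R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. Annals of Statistics, 2022.
- [LY22] Y. M. Lu, H.-T. Yau. An equivalence principle for the spectrum of random inner-product kernel matrices. arXiv:2205.06308.
- [MM22] S. Mei, A. Montanari. The generalization error of random features regression: precise asymptotics and the double descent curve. CPAM, 2022.
- [RCR15] A. Rudi, R. Camoriano, L. Rosasco. Less is more: Nyström computational regularization. NeurIPS, 2015.
- [RR07] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.
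- [RR17] A. Rudi, L. Rosasco. Generalization properties of learning with random features. NeurIPS, 2017.
- [SG06] E. Snelson, Z. Ghahramani. Sparse Gaussian processes using pseudo-inputs. NeurIPS 18, 2006.
- [SS00] A. Smola, B. Schölkopf. Sparse greedy matrix approximation for machine learning. ICML, 2000.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
- [WS01] C. Williams, M. Seeger. Using the Nyström method to speed up kernel machines. NeurIPS 13, 2001.
- [WX20] D. Wu, J. Xu. On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. NeurIPS, 2020.
- [XHM+22] L. Xiao, H. Hu, T. Misiakiewicz, Y. M. Lu, J. Pennington. Precise learning curves and higher-order scalings for dot-product kernel regression. NeurIPS, 2022.
- [YLM+12] T. Yang, Y.-F. Li, M. Mahdavi, R. Jin, Z.-H. Zhou. Nyström method vs random Fourier features: a theoretical and empirical comparison. NeurIPS, 2012.
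- [YPW17] Y. Yang, M. Pilanci, M. Wainwright. Randomized sketches for kernels: fast and optimal nonparametric regression. Annals of Statistics, 2017.

## Appendix A: Proof of Lemma 2

(a) For fixed $k>\ell$, the bound $\|Q_k-I\|\prec d^{(\ell-k)/2}$ is [LY22, Proposition 8]; see also [HLM24, Appendix D]. For large $k$, we use Laplace's formula

$$Q_k(x,x')=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,Z\big)^k,\qquad t=\langle x,x'\rangle,$$

where $Z$ is a coordinate of a uniform point on $\mathbb S^{d-2}$. The base has modulus at most one. For independent $x,x'$, it follows that

$$\sup_{k\ge2\ell+1}|Q_k(x,x')|\le\mathbb E_Z(t^2+Z^2)^{\ell+1/2}\prec d^{-\ell-1/2}.$$

Bounding the operator norm by the largest absolute row sum completes the proof.

(b) The rows of $U$ have norm one and second moment $I/N$. The rows of $\Psi$ have squared norm $N_{<\ell}$ and second moment $I$. Both claims follow from the matrix Chernoff inequality [Tro12].

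(c) As a polynomial in $t$, $Q_\ell$ is bounded by one on $[-1,1]$. Markov's inequality for polynomials gives $|Q_\ell'|\le\ell^2$. Therefore

$$|u(x)-u(x')|^2=2\big(1-Q_\ell(x,x')\big)\le\ell^2|x-x'|^2 .$$

The function $u^{\mathsf T}Au$ is thus $2\ell\|A\|$-Lipschitz, and its mean is $\operatorname{tr}A$. The claim follows from Lévy's concentration inequality.

(d) For $\psi_1>0$, this is the Marchenko–Pastur law for spherical harmonics [LY22, XHM+22]. For $\psi_1=0$, the matrix has rank $o(N)$. ∎

## Appendix B: Proof of Proposition 1

Condition on $H$ and $B$. The symbol $\approx$ denotes equality up to $O_\prec(d^{-1/2})$.

We have $G=H^{1/2}(I+H^{1/2}WH^{1/2})^{-1}H^{1/2}$, so $0\preceq G\preceq H$. Since $T=I-GW$, we also have $\|T\|\prec1$.

Write $u_i=u(x_i)$. Define $T_i$ and $G_i$ by removing the $i$-th term of $W$, and put $\chi_i=u_i^{\mathsf T}G_iu_i\ge0$. The Sherman–Morrison formula gives

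$$T=T_i-\frac{G_iu_iu_i^{\mathsf T}T_i}{1+\chi_i},\qquad u_i^{\mathsf T}T=\frac{u_i^{\mathsf T}T_i}{1+\chi_i},\qquad Gu_i=\frac{G_iu_i}{1+\chi_i}. \tag{17}$$

The differences $T-T_i$ and $G-G_i$ have rank at most one. Removing a point therefore changes each normalized trace below by $O_\prec(1/N)$. By Lemma 2(c), $\chi_i\approx\hat\chi$ uniformly in $i$.

**First-order traces.** Let $A$ be deterministic with bounded norm. From $I=T+HWT$ and (17),

$$\operatorname{tr}A=\operatorname{tr}(AT)+\frac1N\sum_i\frac{u_i^{\mathsf T}T_iAHu_i}{1+\chi_i}\approx\operatorname{tr}\big[TA(I+\hat cH)\big].$$

This estimate holds simultaneously for all the matrices $A(I+cH)^{-1}$ with $c\in[0,n'/N]$. Indeed, both sides are $O_\prec(1)$-Lipschitz in $c$, so a union bound over a grid of mesh $1/d$ suffices. Taking $c=\hat c$ gives

$$\operatorname{tr}(TA)\approx\operatorname{tr}\big[A(I+\hat cH)^{-1}\big]. \tag{18}$$

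The choice $A=H$ proves the first relation. It also gives

$$\hat\omega\le\frac{\operatorname{tr}[H(I+\hat cH)^{-1}]}{1+\hat\chi}\approx\frac{\hat\chi}{1+\hat\chi}\le\frac{\|H\|}{1+\|H\|}.$$

**Second-order traces.** Put $V=\hat c\operatorname{tr}(G^2)/(1+\hat\chi)$. By (17),

$$\operatorname{tr}(GWG)=\frac1N\sum_i|Gu_i|^2\approx V .$$

Multiply $I=T+GW$ on the left by $AT^{\mathsf T}$ and take traces:

$$\operatorname{tr}(AT^{\mathsf T})=\operatorname{tr}(AT^{\mathsf T}T)+\frac1N\sum_iu_i^{\mathsf T}AT^{\mathsf T}Gu_i .$$

By (17), the $i$-th summand equals

$$\frac{u_i^{\mathsf T}AT_i^{\mathsf T}G_iu_i}{1+\chi_i}-\frac{(u_i^{\mathsf T}AT_i^{\mathsf T}u_i)(u_i^{\mathsf T}G_i^2u_i)}{(1+\chi_i)^2}.$$

Lemma 2(c) and $G=TH$ therefore yield

$$\operatorname{tr}\big[(I+\hat cH)AT^{\mathsf T}T\big]\approx(1+V)\operatorname{tr}(AT^{\mathsf T}).$$

The grid argument lets us take the symmetric matrix $A=(I+\hat cH)^{-1}B$. By (18),

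$$\operatorname{tr}(TBT^{\mathsf T})\approx(1+V)\operatorname{tr}\big[B(I+\hat cH)^{-2}\big].$$

For $B=H^2$, the left side is $\operatorname{tr}(G^2)$. Hence $V\approx\hat\omega(1+V)$, that is, $1+V\approx1/(1-\hat\omega)$. The remaining two relations follow. ∎

## Appendix C: Proof of Theorem 3

### C.1 An inequality for Gaussian ridge regression

**Lemma 4.** *Let $\Xi\in\mathbb R^{n\times m}$ have i.i.d. standard Gaussian entries, with $n>m$. For a deterministic $B\succ0$, put $W=\Xi^{\mathsf T}\Xi$, $G=(B+W)^{-1}$ and $v=\operatorname{Tr}(GWG)$. Then*

$$\mathbb E[BG^2B]\preceq(1+\mathbb Ev)I .$$

*Proof.* By rotation invariance, take $B$ diagonal. Flipping the signs of columns of $\Xi$ shows that $\mathbb E[BG^2B]$ is then diagonal.

Fix $j$. Let $g$ be the $j$-th column of $G$, and let $t=B_{jj}G_{jj}\in(0,1]$. From $G=G^2(B+W)$, we get

$$(BG^2B)_{jj}=t-B_{jj}(G^2W)_{jj}. \tag{19}$$

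Let $\xi_i$ be the rows of $\Xi$, so that $(G^2W)_{jj}=\sum_i(G^2\xi_i)_j\,\Xi_{ij}$. With $e_j$ the $j$-th basis vector,

$$\partial G/\partial\Xi_{ij}=-G(e_j\xi_i^{\mathsf T}+\xi_ie_j^{\mathsf T})G.$$

Gaussian integration by parts gives

$$\mathbb E(G^2W)_{jj}=\mathbb E\big[(n-\operatorname{Tr}GW)|g|^2-2\langle\Xi g,\Xi Gg\rangle-G_{jj}v\big].$$

We have $\operatorname{Tr}GW\le m\le n-1$ and $\|\Xi G\|^2\le v$. Also, $|\Xi g|^2=G_{jj}-(GBG)_{jj}\le G_{jj}(1-t)$. It follows that

$$2\langle\Xi g,\Xi Gg\rangle\le|g|^2+v|\Xi g|^2\le|g|^2+vG_{jj}(1-t).$$

Therefore $B_{jj}\mathbb E(G^2W)_{jj}\ge-\mathbb E[t(2-t)v]\ge-\mathbb Ev$. Substituting into (19) proves the lemma. ∎

### C.2 Coupling the two methods

The weights and the landmarks have the same law. We take both to be the rows of one Gaussian matrix $Z$, and condition on $Z$. Put $M_j=Z\Sigma^jZ^{\mathsf T}$ for $j=1,2,3$. These matrices are almost surely invertible, and

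$$e=\operatorname{Tr}\Sigma-\operatorname{Tr}(M_1^{-1}M_2).$$

**Random features.** The whitened feature vector $M_1^{-1/2}Z\Sigma^{1/2}g$ is standard Gaussian. Let $\Xi$ be its sample matrix. The coefficients of the projection of $f_*$ onto these features have covariance

$$A=M_1^{-1/2}M_2M_1^{-1/2}.$$

Given $f_*$, the remainder is a centered Gaussian independent of the features. Its variance has mean $\operatorname{Tr}\Sigma-\operatorname{Tr}A=e$.

Recall that $\lambda=\rho^2+e$. An estimator with whitened coefficients $Ly$ thus has expected error

$$e+\mathbb E\operatorname{Tr}\big[(I-L\Xi)A(I-L\Xi)^{\mathsf T}+\lambda LL^{\mathsf T}\big].$$

Minimizing the trace over $L$ for each $\Xi$ gives the lower bound

$$R_0=e+\lambda\,\mathbb E\operatorname{Tr}(\lambda A^{-1}+\Xi^{\mathsf T}\Xi)^{-1}.$$

By rotation invariance, $R_0$ depends on $A$ only through its eigenvalues.

**The Nyström method.** The whitened feature vector $M_2^{-1/2}Z\Sigma g$ is also standard Gaussian. In these coordinates, the penalty in (1) has matrix

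$$B=\lambda\tilde A^{-1},\qquad \tilde A=M_2^{1/2}M_1^{-1}M_2^{1/2}.$$

The matrices $\tilde A$ and $A$ have the same eigenvalues.

The coefficients of the projection of $f_*$ have covariance $M_2^{-1/2}M_3M_2^{-1/2}$, which we write as $\tilde A+\Delta$. The block matrix $\begin{pmatrix}M_1&M_2\\M_2&M_3\end{pmatrix}$ is a Gram matrix, so $M_3\succeq M_2M_1^{-1}M_2$. Hence $\Delta\succeq0$. The remainder has mean variance $e-\operatorname{Tr}\Delta$.

In the notation of Lemma 4, the expected error is

$$e-\operatorname{Tr}\Delta+\mathbb E\operatorname{Tr}\big[GB(\tilde A+\Delta)BG\big]+(\lambda-\operatorname{Tr}\Delta)\,\mathbb Ev .$$

Since $GB\tilde ABG+\lambda GWG=\lambda G$, this equals

$$R_0+\operatorname{Tr}\Big[\Delta\big(\mathbb E[BG^2B]-(1+\mathbb Ev)I\big)\Big].$$

By Lemma 4, it is at most $R_0$. Averaging over $Z$ proves Theorem 3. ∎
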